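\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts}

\newcommand{\eps}{\epsilon}
\newcommand{\Det}{\operatorname{Det}}

\begin{document}

\title{A short derivation of the maximal height distribution of $p$ vicious walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof, for every $p\ge1$, of the formulas of Schehr,
Majumdar, Comtet and Randon-Furling for the distribution of the maximal
height $H_p$ of $p$ nonintersecting Brownian excursions or bridges of unit
duration. The starting points enter the problem only through the solution
space of a linear differential equation, and this equation remains regular
when the points merge. Both formulas follow, with their constants, without
Schur function expansions, Selberg integrals or Fredholm determinants. The
same representation gives an elementary proof that, as $p\to\infty$,
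$\langle H_p\rangle\sim\sqrt{2p}$ for excursions and
$\langle H_p\rangle\sim\sqrt p$ for bridges.
\end{abstract}
\maketitle

{\it Introduction.}
Nonintersecting paths, or vicious walkers, were introduced as models of
fibers and of domain walls \cite{degennes,fisher}, and they are closely tied
to random matrices. When $p$ such paths leave the origin together and return
to it at time $1$, they form a ``watermelon''. The paths are either kept
positive by a wall (excursions) or free to change sign (bridges). The size of
a watermelon is measured by the maximum $H_p$ of its top path. This quantity
was simulated in \cite{BM} and computed for two excursions in
\cite{fulmek,KIK2}. Schehr, Majumdar, Comtet and Randon-Furling \cite{SMCR}
gave exact formulas for all $p$.

We use their definition. Let $J=(0,\infty)$ for excursions and $J=\mathbb R$
for bridges, and choose $\eps_1<\dots<\eps_p$ in $J$. Take $p$ independent
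standard Brownian bridges on $[0,1]$, the $j$th going from $\eps_j$ to
$\eps_j$, and condition them to stay in $J$ and never to meet. For $M>0$ let
$F^\eps(M)$ be the probability that they all stay below $M$. The distribution
function of $H_p$ is $F_p(M)=\lim_{\eps\to0}F^\eps(M)$. The main result of
\cite{SMCR} is the following.

{\bf Theorem.} {\it For every $p\ge1$ and $M>0$ this limit exists, however
$\eps$ tends to $0$. For excursions,
\begin{gather}
F_p(M)=\frac{A_p}{M^{2p^2+p}}\sum_{n_1,\dots,n_p\ge1}
\Xi(\mathbf n)^2\,e^{-\pi^2|\mathbf n|^2/2M^2},\label{exc}\\
\Xi(\mathbf n)=\prod_{j}n_j\prod_{j<l}(n_j^2-n_l^2),\nonumber\\
A_p=\frac{(2\pi)^{p/2}\,\pi^{2p^2}}{p!\,\prod_{j=1}^p(2j-1)!}.\nonumber
\end{gather}
For bridges,
\begin{gather}
F_p(M)=\frac{B_p}{M^{p^2}}\int_{(0,\infty)^p}
\Theta_p(\mathbf y)^2\,e^{-|\mathbf y|^2/2M^2}\,d\mathbf y,\label{bri}\\
\Theta_p(\mathbf y)=\det_{1\le j,l\le p}
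\big[y_l^{j-1}\cos(y_l+j\pi/2)\big],\nonumber\\
B_p=\frac{4^p}{(2\pi)^{p/2}\prod_{j=1}^p j!}.\nonumber
\end{gather}
As $p\to\infty$, the mean satisfies $\langle H_p\rangle\sim\sqrt{2p}$ for
excursions and $\langle H_p\rangle\sim\sqrt p$ for bridges.}

The obstacle is that $F^\eps$ is a ratio of two determinants which both
vanish to high order at $\eps=0$. In \cite{SMCR} (see also \cite{SMCF}) their
leading terms are extracted, and $A_p$ is then fixed by a Selberg integral.
Kobayashi, Izumi and Katori \cite{KIK}, whose proof of (\ref{exc}) is the
closest to ours, expand the two determinants in Schur functions. Feierl
\cite{feierl} takes the continuum limit of lattice path counts. Nguyen and
Remenik \cite{NR1,NR2} obtain the distributions as limits of Fredholm
determinants built from extended Hermite kernels. Further determinant
formulas for bridges appear in \cite{RS,OC,rahman}. The large $p$ limit has
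been treated by Riemann--Hilbert analysis \cite{liechty}, by Airy asymptotics
\cite{NR2} and, for bridges, through an identity with the Laguerre orthogonal
ensemble \cite{NR1,FW}. Those methods also yield Tracy--Widom fluctuations,
which we do not consider.

In this Letter we avoid the indeterminate form altogether. The two
determinants are Gram determinants of the same $p$ functions, so their ratio
depends only on the span of these functions. The span is described by a
differential equation in which one may simply set $\eps=0$. That spans of
exponentials tend to spaces of polynomials is classical in approximation
theory \cite{dBR}, and it is closely related to the ``flat limit'' of kernel
matrices \cite{BU}. Our contribution is to use this fact before evaluating
any determinant. As a result $F_p(M)$ appears as a product of $p$
eigenvalues, and two elementary eigenvalue bounds give the mean.

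{\it Method.}
We use three textbook facts. Let $I=J\cap(-\infty,M)$, where
$0<M\le\infty$, and let $q^M_t(x,y)$ be the transition density of one
Brownian motion killed on leaving $I$. All determinants are $p\times p$.

(i) The Karlin--McGregor formula \cite{KM}: for increasing $p$-tuples in $I$,
$\det[q^M_t(x_j,y_l)]$ is the transition density of $p$ independent Brownian
motions killed when two meet or one leaves $I$. (Exchanging two paths after
their first meeting cancels all intersecting configurations.) Thus, for
$\eps_p<M$,
\begin{equation}\label{ratio}
F^\eps(M)=\frac{\det[q_1^M(\eps_j,\eps_l)]}{\det[q_1^\infty(\eps_j,\eps_l)]}.
\end{equation}

(ii) The Cauchy--Binet identity: for real $u_j\in L^2(\mu)$,
\[
\det\Big[\int u_ju_l\,d\mu\Big]
=\frac1{p!}\int\det[u_j(k_l)]^2\,d\mu^{\otimes p}(\mathbf k).
\]

(iii) Let $d\gamma=(2\pi)^{-1/2}e^{-k^2/2}dk$. The Hermite polynomials,
defined by $e^{tk-t^2/2}=\sum_n h_n(k)t^n/n!$, are monic and have the parity
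of $n$. They satisfy $h_n'=nh_{n-1}$ and
$\int h_mh_n\,d\gamma=n!\,\delta_{mn}$.

The two models are treated together, with $D=d/dk$ and the following
notation:
\[
\begin{array}{c|c|c}
 &\text{excursions}&\text{bridges}\\ \hline
e_x(k)&\sqrt2\sin kx&e^{ikx}\\
L_\eps&\prod_j(D^2+\eps_j^2)&\prod_j(D-i\eps_j)\\
N\ (\text{order of }L_\eps)&2p&p\\
d_j\ (1\le j\le p)&2j-1&j-1
\end{array}
\]
Put $Q(f,g)=\int\bar fg\,d\gamma$ and $\|f\|^2=Q(f,f)$. Since
$\int e^{ikx}d\gamma=e^{-x^2/2}$, in both cases
$Q(e_x,e_y)=\sqrt{2\pi}\,q_1^\infty(x,y)$. There is likewise a Hermitian form
$Q_M$ with $Q_M(e_x,e_y)=\sqrt{2\pi}\,q_1^M(x,y)$. For excursions it is the
Riemann sum
\begin{equation}\label{Qexc}
Q_M(f,g)=\frac{\pi}{M}\sum_{k\in\frac\pi M\mathbb Z}
\overline{f(k)}\,g(k)\,\frac{e^{-k^2/2}}{\sqrt{2\pi}},
\end{equation}
by the sine series $q_1^M(x,y)=\frac2M\sum e^{-k^2/2}\sin kx\sin ky$, summed
over $k=\pi n/M$ with $n\ge1$. For bridges it is
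\begin{equation}\label{Qbri}
\begin{gathered}
Q_M(f,g)=\tfrac12\,Q(Tf,Tg),\\
Tf(k)=e^{-iMk}f(k)-e^{iMk}f(-k).
\end{gathered}
\end{equation}
Indeed $Te_x=e_{x-M}-e_{M-x}$, so
$Q_M(e_x,e_y)=e^{-(x-y)^2/2}-e^{-(2M-x-y)^2/2}$, as the reflection principle
requires.

For a Hermitian form $S$ on a space $W$ with basis $f_1,\dots,f_p$, write
\[
\Det_W S=\frac{\det[S(f_j,f_l)]}{\det[Q(f_j,f_l)]}.
\]
This does not depend on the basis: it is the product of the eigenvalues of
$S$ on the inner product space $(W,Q)$. Equation (\ref{ratio}) now reads
\[
F^\eps(M)=\Det_{V_\eps}Q_M,\qquad
V_\eps=\operatorname{span}(e_{\eps_1},\dots,e_{\eps_p}).
\]

Here is the main step. The space $V_\eps$ consists of all solutions of
$L_\eps f=0$ for bridges, and of all odd solutions for excursions. Let
$f_j^\eps$ be the solution whose derivatives of orders $0,\dots,N-1$ at $k=0$
are those of $k^{d_j}$. For excursions it is odd, because $-f_j^\eps(-k)$
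solves the same initial value problem. The $p$ initial data are independent,
so the $f_j^\eps$ form a basis of $V_\eps$. Now $f_j^\eps(k)$ is the first
component of $e^{kC_\eps}v_j$, where $v_j$ is the fixed vector of initial
data and $C_\eps$, the companion matrix of $L_\eps$, is polynomial in $\eps$.
Since $L_0=D^N$, as $\eps\to0$ we have, for all complex $k$,
\begin{equation}\label{basis}
f_j^\eps(k)\to k^{d_j},\qquad |f_j^\eps(k)|\le c\,e^{c|k|},
\end{equation}
with $c$ independent of $k$ and of small $\eps$.

Because of the Gaussian weight, dominated convergence applies to every entry
$Q_M(f_j^\eps,f_l^\eps)$ and $Q(f_j^\eps,f_l^\eps)$. The limiting denominator
is $\prod_jd_j!\ne0$, since the change of basis from $k^{d_j}$ to $h_{d_j}$
is triangular with unit diagonal. Hence the limit exists and, with
$V=\operatorname{span}(k^{d_1},\dots,k^{d_p})$,
\begin{equation}\label{master}
F_p(M)=\Det_VQ_M=\frac{\det[Q_M(k^{d_j},k^{d_l})]}{\prod_j d_j!}.
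\end{equation}
For excursions this is the Hankel determinant that \cite{KIK} deduce from
(\ref{exc}). In both cases it is a Fourier-space form of the determinants of
\cite{NR1,NR2}.

{\it Watermelons with a wall.}
By (\ref{Qexc}), the entries in (\ref{master}) are
\[
\frac{\sqrt{2\pi}}{M}\sum_{n\ge1}
\Big(\frac{\pi n}{M}\Big)^{2j-1}\Big(\frac{\pi n}{M}\Big)^{2l-1}
e^{-\pi^2n^2/2M^2}.
\]
Vandermonde's formula gives
$\det[(\pi n_l/M)^{2j-1}]=\pm(\pi/M)^{p^2}\Xi(\mathbf n)$, so (ii) yields
(\ref{exc}), constant included. The duplication formula
$\Gamma(j)\Gamma(j+\frac12)=2^{1-2j}\sqrt\pi\,(2j-1)!$ converts $A_p$ to the
product of Gamma functions printed in \cite{SMCR}.

{\it Watermelons without wall.}
By (\ref{Qbri}), $Tk^{j-1}=2i^ju_j(k)$, where
$u_j(k)=k^{j-1}\cos(Mk+j\pi/2)$ is odd. The phases $i^j$ cancel in the
determinant, so the numerator of (\ref{master}) is
\[
\det\Big[\frac4{\sqrt{2\pi}}\int_0^\infty u_j(k)u_l(k)\,e^{-k^2/2}\,dk\Big].
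\]
Apply (ii) and substitute $y_l=Mk_l$, which produces the factor
$M^{-p-p(p-1)}=M^{-p^2}$. Since $p!\prod_j(j-1)!=\prod_jj!$, the result is
(\ref{bri}). Both exact formulas are now proved.

{\it The average height.}
It remains to show that $\langle H_p\rangle\sim\sqrt N$. We prove that, in
both models and for all $p\ge1$,
\begin{align}
1-F_p(\sqrt N+s)&\le3p\,e^{-2s^2}&&(s\ge1),\label{up}\\
F_p(\sqrt N-2s)&\le30\,e^{-s^2}&&(0\le2s<\sqrt N).\label{low}
\end{align}
Insert these in $\langle H_p\rangle=\int_0^\infty(1-F_p)\,dM$, using
(\ref{up}) only for $s\ge1+\sqrt{\log p}$. This gives
\[
\sqrt N-30\sqrt\pi\le\langle H_p\rangle\le\sqrt N+\sqrt{\log p}+2,
\]
which is more than the theorem asks.

For (\ref{up}) we show that all eigenvalues of $Q_M$ on $V$ are close to $1$.
If $f$ is a polynomial of degree less than $N$, then
$\|f'\|\le\sqrt N\|f\|$ by (iii). Taylor's formula therefore gives
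$\|f(\cdot+ir)\|\le e^{r\sqrt N}\|f\|$ for $r\ge0$. Let $g$ be another such
polynomial, let $b\ge\sqrt N$, and put $r=2(b-\sqrt N)$. Shifting the contour
by $ir$ and applying the Cauchy--Schwarz inequality,
\begin{align}
\Big|\int fg\,e^{2ibk}d\gamma\Big|
&\le e^{r^2/2-2br+2r\sqrt N}\,\|f\|\,\|g\|\nonumber\\
&=e^{-2(b-\sqrt N)^2}\|f\|\,\|g\|.\label{shift}
\end{align}
Poisson summation in (\ref{Qexc}), or expansion of the square in
(\ref{Qbri}), shows that $Q_M(f,f)-\|f\|^2$ equals
\begin{equation}\label{diff}
\begin{aligned}
&2\operatorname{Re}\sum_{m\ge1}\int|f|^2e^{2imMk}\,d\gamma
&&\text{(excursions)},\\
&-\operatorname{Re}\int\overline{f(k)}f(-k)e^{2iMk}\,d\gamma
&&\text{(bridges)}.
\end{aligned}
\end{equation}
Take $M=\sqrt N+s$ with $s\ge1$, so that $mM-\sqrt N\ge ms$. By
(\ref{shift}), each eigenvalue of $Q_M$ on $V$ differs from $1$ by at most
$\delta=2\sum_{m\ge1}e^{-2m^2s^2}\le3e^{-2s^2}<1$. Hence
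$F_p(M)\ge(1-\delta)^p\ge1-p\delta$, which proves (\ref{up}).

For (\ref{low}) we look only at time $1/2$, where one small eigenvalue
suffices. To a finite sum $f=\sum c_xe_x$, with $x\in J$, attach
$\tilde f(z)=(2\pi)^{1/4}\sum c_x\,q^\infty_{1/2}(x,z)$. The semigroup
property gives $\int_J|\tilde f|^2dz=\|f\|^2$. The Hermitian form defined by
$R(f,f)=\int_I|\tilde f|^2dz$ thus satisfies $0\le R\le Q$. By (i) and (ii),
the probability that all walkers are below $M$ at time $1/2$ is
\[
\frac{\int_{I^p}\det[q^\infty_{1/2}(\eps_j,z_l)]^2\,d\mathbf z}
{p!\,\det[q_1^\infty(\eps_j,\eps_l)]}=\Det_{V_\eps}R.
\]
This is at least $F^\eps(M)$. It is also a product of eigenvalues in $[0,1]$,
so it is at most the smallest of them. Therefore
$F^\eps(M)\|f\|^2\le R(f,f)$ for all $f\in V_\eps$. The triangle inequality
then gives, for any $a\in J$,
\[
\sqrt{F^\eps(M)}\,\|e_a\|\le\sqrt{R(e_a,e_a)}+2\|e_a-f\|.
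\]
By (\ref{basis}), each element of $V$ is a limit in norm of elements of
$V_\eps$. Letting $\eps\to0$,
\begin{equation}\label{test}
\sqrt{F_p(M)}\,\|e_a\|\le\sqrt{R(e_a,e_a)}+2\operatorname{dist}(e_a,V).
\end{equation}

Take $M=\sqrt N-2s>0$ and $a=\sqrt N-s$. Then $\|e_a\|^2\ge1/2$: it equals
$1$ for bridges, and $1-e^{-2a^2}$ with $a^2>N/4\ge1/2$ for excursions.
Bounding $q^\infty_{1/2}$ by the free heat kernel,
\[
R(e_a,e_a)\le\sqrt{2/\pi}\int_{-\infty}^Me^{-2(z-a)^2}dz\le e^{-2s^2}.
\]
Finally, $e^{iak}=e^{-a^2/2}\sum_n(ia)^nh_n(k)/n!$ by (iii). Keep the terms
with $n<N$ in this series, or in its odd part for excursions. This gives
\[
\tfrac12\operatorname{dist}(e_a,V)^2
\le e^{-a^2}\sum_{n\ge N}\frac{a^{2n}}{n!}
\le\Big(\frac a{\sqrt N}\Big)^{N}e^{as}\le e^{-s^2}.
\]
In the second step the $n$th term was multiplied by $(\sqrt N/a)^{n-N}\ge1$,
and in the third we used $a/\sqrt N\le e^{-s/\sqrt N}$. Now (\ref{test})
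yields $F_p(M)\le2(1+2\sqrt2)^2e^{-s^2}\le30e^{-s^2}$. This is (\ref{low}),
and the proof of the theorem is complete.

{\it Extension of the method.}
The same ingredients recover the tails at fixed $p$ and the random matrix
laws given in \cite{SMCR}. None of this is needed for the theorem.

As $M\to0$, the permutations of $(1,\dots,p)$ dominate (\ref{exc}), so for
excursions
\[
F_p(M)\sim\frac{p!\,A_p\,\Xi(1,\dots,p)^2}{M^{2p^2+p}}\,
e^{-\pi^2p(p+1)(2p+1)/12M^2}.
\]
For bridges, the functions $y^{j-1}\cos(y+j\pi/2)$ form a basis of the odd
solutions of $(d^2/dy^2+1)^pw=0$. Replace them by the solutions $w_j$ with
the initial data of $y^{2j-1}$, which multiplies $\Theta_p$ by a nonzero
constant. As $M\to0$, $w_j(Mk)/M^{2j-1}\to k^{2j-1}$, with a uniform
polynomial bound in $k$. Setting $\mathbf y=M\mathbf k$ in (\ref{bri}) gives
$F_p(M)\sim c_pM^{p^2+p}$ with $c_p>0$.

As $M\to\infty$, use $\int k^ne^{2iMk}d\gamma=i^nh_n(2M)e^{-2M^2}$ in
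(\ref{diff}). In the orthonormal basis $h_{d_j}/\sqrt{d_j!}$, the entries of
$Q-Q_M$ are polynomials in $M$ times $e^{-2M^2}$, up to $O(e^{-3M^2})$. Hence
$1-F_p$ equals the trace of this matrix up to $O(e^{-3M^2})$. The diagonal
entry with $d_p=N-1$ dominates, and in both models
\[
1-F_p(M)\sim\frac Np\,\frac{(2M)^{2N-2}}{(N-1)!}\,e^{-2M^2}.
\]

Lastly, fix $0<\tau<1$ and put $\sigma^2=\tau(1-\tau)$. In both models
$q_\tau^\infty(x,z)$ is a constant times
$e^{-(x^2+z^2)/2\tau}e_x(-iz/\tau)$. By (i) and a change of basis in
$V_\eps$, the density of the ordered positions at time $\tau$ is proportional
to
\[
e^{-|\mathbf z|^2/2\sigma^2}
\det\Big[f_j^\eps\Big(\frac{-iz_l}{\tau}\Big)\Big]
\det\Big[f_j^\eps\Big(\frac{-iz_l}{1-\tau}\Big)\Big].
\]
By (\ref{basis}) and dominated convergence, the limiting density is
proportional to $e^{-|\mathbf z|^2/2\sigma^2}\det[z_l^{d_j}]^2$. For bridges
this is the eigenvalue law of the Gaussian unitary ensemble. For excursions,
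in the variables $z_l^2/2\sigma^2$, it is the Laguerre unitary law with
parameter $1/2$.

{\it Conclusion.}
Written as the determinant of a quadratic form on a space of functions, the
height distribution has no singularity when the starting points merge: the
space just becomes a space of polynomials. The basis of monomials then gives
the two exact formulas, and the Hermite basis gives their constants and the
growth of the mean. In particular, the fits $\sqrt{1.67p}$ and $\sqrt{0.82p}$
of \cite{BM} cannot hold asymptotically. Ref.~\cite{SMCR} also offers a
heuristic explanation of their accuracy at moderate $p$, which we have not
attempted to make rigorous.

\end{document}
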